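\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[sort]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{\LARGE \bf Off-Policy Multi-Step TD-Learning Converges at a Horizon That Depends Only on the Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies off-policy $n$-step TD-learning with linear function approximation. The algorithm is known to converge for large $n$, but the known sufficient horizons grow without bound as the behavior distribution loses coverage. We prove that a horizon determined by the features and the discount factor $\gamma$ alone is enough. For integer feature vectors of dimension $m$ and norm at most $L$, the condition $\gamma^n mL^m<1$ gives almost sure convergence for every environment, target policy and exploring behavior policy, whatever the number of states. The same horizon keeps the iterates bounded when states are sampled by an arbitrary adaptive rule. It then yields the true value function if that function is representable and the persistently sampled features span the feature space. The condition is tight up to a factor $2m$, and the optimal horizon for binary features is $(\frac12+o(1))\,m\ln m/\ln(1/\gamma)$. We first analyze three model-based iterations, and then derive the results for the model-free algorithm.
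\end{abstract}

\section{Introduction}
Policy evaluation is a basic step of reinforcement learning (RL)~\cite{sb}, and temporal-difference (TD) learning~\cite{sutton} is its standard tool. With linear function approximation, TD-learning converges on on-policy data~\cite{tvr97}, but it can diverge on off-policy data~\cite{baird,tvr96}. This failure is called the deadly triad. Gradient and emphatic methods~\cite{gtd,etd} avoid it by changing the update, and a convergence result for the unchanged update is available for reversible chains~\cite{overmars}.

Another remedy is to bootstrap later, an idea already present in the analysis of TD($\lambda$) in~\cite{by}. Lee~\cite{lee} proved that off-policy $n$-step TD-learning converges for all $n\ge\bar n^*$, where $\bar n^*$ is an unspecified integer that depends on the problem. Explicit horizons are also known. Let $d_{\min}$ and $d_{\max}$ be the extreme probabilities of the behavior distribution, $\Phi$ the feature matrix, and $L$ the largest norm of a feature vector. Chen, Khodadadian and Maguluri~\cite{ckm}, working with state-action pairs, require $\gamma^n<\sqrt{d_{\min}}$. Lim and Lee~\cite{limlee}, extending~\cite{carvalho}, require $\gamma^n$ to be below the larger of
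\begin{align}
\frac{d_{\min}\lambda_{\min}(\Phi^T\Phi)}{L^2},\qquad
\frac{d_{\min}\lambda_{\min}(\Phi^T\Phi)}{d_{\max}\lambda_{\max}(\Phi^T\Phi)\sqrt{|\mathcal S|}}.\label{eq:old}
\end{align}
A later version of~\cite{limlee} shows that the dependence of its horizons on $1/(1-\gamma)$ is tight, and also treats truncated $\lambda$-returns.

The horizons above tend to infinity as $d_{\min}\to0$. Since $d_{\min}$ is unknown to the learner, this dependence is pointed out as a limitation in~\cite{ckm}. The results also assume that the behavior policy never changes.

This paper removes both restrictions without modifying the algorithm. Let $\Delta$ be the smallest absolute value of a nonzero $m\times m$ minor of $\Phi$. We show that
\begin{align}
n>\frac{\ln\Gamma}{\ln(1/\gamma)},\qquad \Gamma:=\frac{mL^m}{\Delta},\label{eq:main}
\end{align}
is sufficient. For integer features $\Delta\ge1$, so a valid horizon can be computed from $m$, $L$ and $\gamma$. To our knowledge, no horizon that is uniform over behavior distributions was previously known for $n$-step TD-learning. The paper has two parts.
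\begin{enumerate}
\item Model-based deterministic algorithms: For each feature matrix, up to the signs of its rows, we find the uniform horizon of projected value iteration exactly. We find that of the expected TD update to within $(m/2)\ln2/\ln(1/\gamma)$. We also construct a Lyapunov function for updates applied in an arbitrary order.
\item Model-free stochastic algorithms: Under~\eqref{eq:main}, we prove convergence for every fixed exploring behavior policy (Theorem~\ref{thm:fixed}). We prove boundedness and an error bound for every adaptive sampling rule (Theorem~\ref{thm:adaptive}). We then show that~\eqref{eq:main} is nearly optimal, and that adaptive sampling can need a horizon longer by a factor of order $m$ than any fixed distribution needs.
\end{enumerate}

Two classical facts lie behind the proofs. Weighted least-squares solutions are bounded uniformly in the weights~\cite{stewart,todd,bt}, and successive projections onto finitely many hyperplanes are bounded in any order~\cite{adw,meshulam}. We indicate below where each enters.

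\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced norms of real or complex matrices. The vector $e_i$ is a standard unit vector and $\mathbf 1$ is the all-ones vector. A matrix is Hurwitz if all its eigenvalues have negative real parts.

\subsection{Markov decision process}
We consider a Markov decision process (MDP) with a finite state space $\mathcal S$, finitely many actions, rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P$, expected reward vector $R$ and value function $V^\pi=\sum_{j\ge0}\gamma^jP^jR$. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times m}$ has rows $\varphi(s)^T$ and full column rank. For a positive probability vector $d$ on $\mathcal S$, let
\[
D=\mathrm{diag}(d),\quad \Sigma=\Phi^TD\Phi,\quad \Pi=\Phi\Sigma^{-1}\Phi^TD .
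\]

\subsection{Review of $n$-step TD-learning}
The $n$-step Bellman operator is $T^n(x)=R_n+\gamma^nP^nx$, where $R_n=\sum_{j<n}\gamma^jP^jR$. The projected equation $\Phi\theta=\Pi T^n(\Phi\theta)$ is equivalent to $A\theta=b$, with
\[
A=\Phi^TD(I-\gamma^nP^n)\Phi,\qquad b=\Phi^TDR_n .
\]
When $A$ is nonsingular, we denote the solution by $\theta_*^n$.

The argument in~\cite{lee}, like the one giving~\eqref{eq:old}, shows that $A+A^T$ is positive definite. This route cannot give a uniform horizon. Indeed, take $\Phi=I$ with two states and $P=\mathbf 1e_2^T$. For every $n$, the matrix $A+A^T$ is indefinite once $d(2)$ is small enough.

\subsection{Feature constants}
A set $J\subseteq\mathcal S$ is \emph{independent} if the vectors $\varphi(s)$, $s\in J$, are linearly independent. It is a \emph{basis} if, in addition, $|J|=m$. We write $\Phi_J$ and $y_J$ for the rows indexed by $J$, and $\Phi_J^+=\Phi_J^T(\Phi_J\Phi_J^T)^{-1}$.

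\begin{definition}
With $B$ ranging over bases and $J$ over nonempty independent sets, let
\begin{align*}
L&=\max_s\|\varphi(s)\|,&\Delta&=\min_B|\det\Phi_B|,\\
\kappa_0&=\max_B\|\Phi\Phi_B^{-1}\|_\infty,&\kappa&=\max_J\|\Phi\Phi_J^+\|_\infty,\\
\chi&=L\max_B\sum_{s\in B}\|\Phi_B^{-1}e_s\|,&\Gamma&=mL^m/\Delta .
\end{align*}
\end{definition}

These constants depend only on the set of feature vectors, and do not change when the signs of some of those vectors are reversed.

\begin{lemma}\label{lem:order}
$1\le\kappa_0\le\kappa\le\chi\le\Gamma$.
\end{lemma}
\begin{proof}
The first two inequalities are immediate. Extend an independent set $J$ to a basis $B$. For $s\in J$, the vector $\Phi_J^+e_s$ is the minimum-norm solution of $\Phi_Jx=e_s$, and $\Phi_B^{-1}e_s$ is another solution. Hence $\|\Phi_J^+e_s\|\le\|\Phi_B^{-1}e_s\|$, which gives $\kappa\le\chi$. Finally, $\|\Phi_B^{-1}e_s\|$ is the $(m-1)$-dimensional volume spanned by the other rows of $\Phi_B$, divided by $|\det\Phi_B|$. It is therefore at most $L^{m-1}/\Delta$.
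\end{proof}

The constant $\Gamma$ is invariant under scaling of $\Phi$. Thus $\Gamma\le m(2^p\sqrt m)^m$ whenever the entries of $\Phi$ are multiples of $2^{-p}$ in $[-1,1]$.

\section{Multi-step projected Bellman operator}
Let us begin with $n$-step projected value iteration ($n$-PVI),
\[
\Phi\theta_{k+1}=\Pi T^n(\Phi\theta_k).
\]
For complex $\lambda$ with $\mathrm{Re}\,\lambda\ge0$, define
\[
H(\lambda)=(\lambda I+\Sigma)^{-1}\Phi^TD ,
\]
so that $\Pi=\Phi H(0)$. The following identity is classical for $\lambda=0$ (see~\cite{bt}), and for $\lambda>0$ it is familiar from determinantal sampling~\cite{dm}. We need it for complex $\lambda$.

\begin{lemma}\label{lem:cb}
For independent $J$, let $\mu_J=\det(\Phi_J\Phi_J^T)\prod_{s\in J}d(s)>0$, with $\mu_\emptyset=1$ and $\Phi_\emptyset^+y_\emptyset=0$. Then, for every vector $y$,
\begin{align*}
\det(\lambda I+\Sigma)&=\sum_J\lambda^{m-|J|}\mu_J,\\
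\det(\lambda I+\Sigma)\,H(\lambda)y&=\sum_J\lambda^{m-|J|}\mu_J\,\Phi_J^+y_J ,
\end{align*}
where the sums run over all independent sets and $0^0=1$.
\end{lemma}
\begin{proof}
Fix $a\in\mathbb R^m$, and put $X=\Phi^TD$ and $Y=\Phi+ya^T$. The Cauchy--Binet formula gives
\[
\det(\lambda I+XY)=\sum_{|J|\le m}\lambda^{m-|J|}\det\big((YX)_{JJ}\big).
\]
The left side equals $\det(\lambda I+\Sigma)(1+a^TH(\lambda)y)$. On the right, $(YX)_{JJ}=(\Phi_J+y_Ja^T)\Phi_J^TD_{JJ}$. This matrix is singular if $J$ is dependent, and otherwise has determinant $\mu_J(1+a^T\Phi_J^+y_J)$. Comparing the constant and linear terms in $a$ gives the two formulas.
\end{proof}

Our divergent examples with a fixed distribution all come from the next lemma, which extends the two-state example of~\cite{tvr96}.

\begin{lemma}\label{lem:bad}
Suppose that $P^n\Phi=y\varphi(z)^T$ for a real vector $y$ and a state $z$, and that
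\[
\gamma^n\varphi(z)^T\Phi_J^+y_J>1
\]
for an independent set $J$. Then there is a positive $d$ for which $-A$ has a positive eigenvalue. If $J$ is a basis, there is also a positive $d$ for which $n$-PVI diverges with zero rewards.
\end{lemma}
\begin{proof}
Since $A=\Sigma-\gamma^n\Phi^TDy\varphi(z)^T$,
\[
\det(\lambda I+A)=\det(\lambda I+\Sigma)\big(1-\gamma^n\varphi(z)^TH(\lambda)y\big).
\]
First let $d$ be uniform on $J$ and zero elsewhere. For $\lambda>0$,
\[
H(\lambda)y=\Phi_J^T(\lambda|J|I+\Phi_J\Phi_J^T)^{-1}y_J,
\]
which tends to $\Phi_J^+y_J$ as $\lambda\downarrow0$. Thus $\det(\lambda I+A)<0$ for some $\lambda>0$, and by continuity this persists for a nearby positive $d$. The determinant tends to $+\infty$ as $\lambda\to+\infty$, so it has a positive root.

If $J$ is a basis, the same continuity argument applies at $\lambda=0$. With zero rewards, $n$-PVI is $\theta_{k+1}=\gamma^nH(0)y\varphi(z)^T\theta_k$, and this map has the eigenvalue $\gamma^n\varphi(z)^TH(0)y>1$.
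\end{proof}

Every pair $(P,d)$ with positive $d$ arises from an actual off-policy problem. Let action~1 have transition matrix $P$, and let action~2 draw the next state from $(d-\epsilon P^Td)/(1-\epsilon)$, where $0<\epsilon<d_{\min}$. The target policy always takes action~1, and the behavior policy takes it with probability $\epsilon$. The behavior chain then has positive transition probabilities and stationary distribution $d$.

\begin{theorem}[Uniform horizon of $n$-PVI]\label{thm:pvi}
If $\gamma^n\kappa_0\le1$, then for all $P$ and $d$ the map $\Pi T^n$ is a contraction in $\|\cdot\|_\infty$ and $A$ is nonsingular. If $\gamma^n\kappa_0>1$, then after reversing the signs of some rows of $\Phi$, there are $P$ and $d$ for which $n$-PVI diverges.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cb} at $\lambda=0$, $\Pi$ is a convex combination of the maps $y\mapsto\Phi\Phi_B^{-1}y_B$, with positive weight on every basis. Hence $\|\Pi\|_\infty\le\kappa_0$.

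If $\kappa_0>1$, this inequality is strict. Indeed, row $s$ of $\Pi$ vanishes if $\varphi(s)=0$. Otherwise $s$ lies in some basis $B$, and row $s$ of $\Phi\Phi_B^{-1}$ has absolute sum $1$. Thus $\gamma^n\kappa_0\le1$ implies $\gamma^n\|\Pi\|_\infty<1$ in all cases, which gives the contraction. Moreover, $A\theta=0$ implies $\Phi\theta=\gamma^n\Pi P^n\Phi\theta$, and hence $\theta=0$.

Conversely, choose $B$ and $z$ such that $\varphi(z)^T\Phi_B^{-1}$ has absolute sum $\kappa_0>1$. Then $z\notin B$, so we can reverse signs of rows in $B$ to make all entries of this vector nonnegative. Lemma~\ref{lem:bad} now applies with $P=\mathbf 1e_z^T$ and $y=\mathbf 1$.
\end{proof}

The bound $\|\Pi\|_\infty\le\kappa_0$ is the classical one from~\cite{stewart,todd,bt}. It does not settle the stability of TD-learning, which also depends on the angles between feature vectors. We turn to this question next.

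\section{System operator}
The expected TD update is $\theta_{k+1}=\theta_k+\alpha(b-A\theta_k)$. It converges for all sufficiently small $\alpha>0$ when $-A$ is Hurwitz. Define
\[
g(d)=\sup_{\mathrm{Re}\,\lambda\ge0}\|\Phi H(\lambda)\|_\infty,\quad
\ell(d)=\max_s\|\Sigma^{-1/2}\varphi(s)\| .
\]

\begin{theorem}[Uniform horizon of the expected update]\label{thm:hurwitz}
The following statements hold.
\begin{enumerate}
\item If $\gamma^ng(d)<1$, then $-A$ is Hurwitz for every $P$.
\item For every $d$, we have $g(d)\le\min\{2^{m/2}\kappa,\ \chi,\ \ell(d)\}$. In particular, $g(d)\le\Gamma$.
\item If $\gamma^n\kappa>1$, then after reversing the signs of some rows of $\Phi$, there are $P$ and $d$ for which $-A$ has a positive eigenvalue.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Suppose that $-A\theta=\lambda\theta$ with $\mathrm{Re}\,\lambda\ge0$. Then $(\lambda I+\Sigma)\theta=\gamma^n\Phi^TDP^n\Phi\theta$, so $\Phi\theta=\gamma^n\Phi H(\lambda)P^n\Phi\theta$. Taking maximum norms gives $\Phi\theta=0$, and hence $\theta=0$.

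2) Let $\sigma_i>0$ be the eigenvalues of $\Sigma$. Lemma~\ref{lem:cb} gives
\[
\|\Phi H(\lambda)\|_\infty\le\kappa\,\frac{\sum_J|\lambda|^{m-|J|}\mu_J}{|\det(\lambda I+\Sigma)|}
=\kappa\prod_{i=1}^m\frac{|\lambda|+\sigma_i}{|\lambda+\sigma_i|}.
\]
Each factor is at most $\sqrt2$, because $|\lambda+\sigma_i|^2\ge|\lambda|^2+\sigma_i^2$.

Next, $U=(\lambda I+\Sigma)^{-1}\Sigma$ satisfies $\|U\|\le1$, and $H(\lambda)=UH(0)$. Since $H(0)y$ is a convex combination of the vectors $\Phi_B^{-1}y_B$,
\[
\|\Phi H(\lambda)y\|_\infty\le L\|H(0)y\|\le\chi\|y\|_\infty .
\]

Finally,
\[
H(\lambda)y=\Sigma^{-1/2}U(\Sigma^{-1/2}\Phi^TD^{1/2})D^{1/2}y .
\]
The matrix in parentheses has norm $1$, and $\|D^{1/2}y\|\le\|y\|_\infty$. This gives $g(d)\le\ell(d)$.

3) Choose $J$ and $z$ attaining $\kappa$. As in Theorem~\ref{thm:pvi}, $z\notin J$, and reversing signs makes $\varphi(z)^T\Phi_J^+\mathbf 1=\kappa$. Apply Lemma~\ref{lem:bad} with $P=\mathbf 1e_z^T$.
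\end{proof}

Thus, for \emph{every} feature matrix, the threshold for stability under all $P$, $d$ and row signs lies between
\[
\frac{\ln\kappa}{\ln(1/\gamma)}\quad\text{and}\quad\frac{\ln\kappa+(m/2)\ln2}{\ln(1/\gamma)} .
\]
A related uniform bound for projections with complex weights appears in~\cite{bv}.

The condition $\gamma^ng(d)<1$ is never more restrictive than the conditions quoted in the introduction. Indeed,
\[
1\le\ell(d)^2\le\min\Big\{\frac1{d_{\min}},\ \frac{L^2}{d_{\min}\lambda_{\min}(\Phi^T\Phi)}\Big\},
\]
and $d_{\min}^{-1/2}\le\sqrt{|\mathcal S|}\,d_{\max}/d_{\min}$. The bound $\chi$ can also be far below $\Gamma$. If $\Phi$ is totally unimodular, all entries of $\Phi_B^{-1}$ lie in $\{0,\pm1\}$, so $\chi\le m^2$ and a horizon logarithmic in $m$ suffices.

\section{Switched system operator}
So far the distribution $d$ has been fixed. We now let the updated state change arbitrarily, and consider
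\begin{align}
x_{k+1}=x_k+\alpha_k(y_k-\varphi_k^Tx_k)\varphi_k,\quad\varphi_k=\varphi(s_k),\label{eq:switch}
\end{align}
where the states $s_k$ and the real targets $y_k$ are arbitrary. Switched models have been used for linear Q-learning, where the switching comes from the greedy policy~\cite{leelim}. Here it comes from the sampling rule.

Recursion~\eqref{eq:switch} is a sequence of relaxed projections onto hyperplanes. For a fixed finite family of hyperplanes, such sequences are bounded by~\cite{adw,meshulam}, and~\cite{meshulam} gives explicit estimates. Induction over the subspaces spanned by the data is also classical for the perceptron~\cite{bl}. We encode this induction in a single Lyapunov function, which gives the constant
\[
K:=mL^{m-1}/\Delta=\Gamma/L
\]
and an asymptotic bound that forgets the initial point.

A \emph{flat} is a subspace spanned by feature vectors, including $\{0\}$. For a flat $F$ of dimension $r\ge1$, let $\mathrm{vol}(F)$ be the minimum of $\det(\Phi_J\Phi_J^T)^{1/2}$ over the independent sets $J$ spanning $F$. Set $\mathrm{vol}(\{0\})=1$. Let $x_F$ be the orthogonal projection of $x$ onto $F$, and define
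\begin{align*}
t_F&=rL^{r-1}/\mathrm{vol}(F),\qquad t_{\{0\}}=0,\\
q_F(x)&=\|x-x_F\|^2+t_F^2,\qquad W(x)=\max_Fq_F(x).
\end{align*}
Note that $t_{\mathbb R^m}=K$.

\begin{lemma}\label{lem:lyap}
For all $x$, we have $\|x\|^2\le W(x)\le\|x\|^2+K^2$. Moreover, if $q_F(x)=W(x)$, $\varphi$ is a feature vector outside $F$, and $|y|\le1$, then
\begin{align}
\varphi^T(x-x_F)\,(\varphi^Tx-y)\ge1-|y| .\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
Let $F$ be a flat of dimension $r$ and $\varphi\notin F$ a feature vector. Put $F'=F+\mathbb R\varphi$ and $\delta=\|\varphi-\varphi_F\|\le L$. Since $\mathrm{vol}(F')\le\delta\,\mathrm{vol}(F)$ and $\mathrm{vol}(F)\le L^r$,
\begin{align}
\delta\,t_{F'}\ge\frac{(r+1)L^r}{\mathrm{vol}(F)}\ge Lt_F+1 .\label{eq:t}
\end{align}
In particular $t_{F'}>t_F$, so every $t_F$ is at most $K$. Together with $q_{\{0\}}(x)=\|x\|^2$, this gives the bounds on $W$.

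Now suppose that $q_F(x)=W(x)$, and put $a=\varphi^T(x-x_F)$. The inequality $q_F(x)\ge q_{\{0\}}(x)$ says that $\|x_F\|\le t_F$. The inequality $q_F(x)\ge q_{F'}(x)$ says that $a^2/\delta^2\ge t_{F'}^2-t_F^2$. Using~\eqref{eq:t} and $\|\varphi_F\|^2\le L^2-\delta^2$, we obtain
\[
a^2\ge(L^2-\delta^2)t_F^2+2Lt_F+1\ge(\|\varphi_F\|t_F+1)^2 .
\]
Hence $|a|\ge|\varphi_F^Tx_F|+1$. Since $\varphi^Tx=a+\varphi_F^Tx_F$, it follows that
\[
a(\varphi^Tx-y)\ge|a|(1-|y|)\ge1-|y| .
\]
This is~\eqref{eq:drift}.
\end{proof}

We call a sequence $(s_k,\alpha_k)$ \emph{spanning} if the vectors $\varphi(s)$ of the states with $\sum_{k:s_k=s}\alpha_k=\infty$ span $\mathbb R^m$. This places no restriction on how often, or in which order, these states are visited.

\begin{theorem}[Input-to-state bounds]\label{thm:iss}
Consider~\eqref{eq:switch} with $0\le\alpha_kL^2<1$.
\begin{enumerate}
\item For every $l\ge1$, $\|x_l\|\le\|x_0\|+K\max_{k<l}|y_k|$.
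\item If $(s_k,\alpha_k)$ is spanning, then
\[
\limsup_k\|x_k\|\le K\limsup_k|y_k| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The recursion is homogeneous in $(x,y)$, and in part~2 we may discard initial terms. It therefore suffices to assume $|y_k|\le\bar y<1$ and to prove $\|x_l\|\le\|x_0\|+K$ and $\limsup_k\|x_k\|\le K$, respectively.

Define $h_k\ge\alpha_k$ by $1-e^{-h_k\|\varphi_k\|^2}=\alpha_k\|\varphi_k\|^2$, with $h_k=\alpha_k$ if $\varphi_k=0$. Running
\[
\dot x=(y_k-\varphi_k^Tx)\varphi_k
\]
for time $h_k$ takes $x_k$ exactly to $x_{k+1}$. Along the resulting continuous path,
\[
\tfrac{d}{dt}q_F(x)=-2\varphi_k^T(x-x_F)(\varphi_k^Tx-y_k).
\]
This derivative is zero if $\varphi_k\in F$. By Lemma~\ref{lem:lyap}, it is negative if $\varphi_k\notin F$ and $q_F(x)=W(x)$. The right derivative of $W$ is the largest derivative among the maximizing flats, so $W$ is nonincreasing. Hence $\|x_l\|^2\le W(x_0)\le\|x_0\|^2+K^2$, which proves part~1.

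For part~2, let $W_\infty$ be the limit of $W$ along the path. The path stays in a compact ball, and there are finitely many pairs $(F,\varphi)$. By~\eqref{eq:drift} and compactness, there is $\eta>0$ such that, along the path,
\[
q_F\ge W-2\eta,\ \ \varphi_k\notin F\quad\Longrightarrow\quad\tfrac{d}{dt}q_F\le-(1-\bar y).
\]
After some time, $W\le W_\infty+\eta$. From then on, whenever $q_F\ge W_\infty-\eta$, the function $q_F$ is nonincreasing, and it decreases at rate at least $1-\bar y$ while $\varphi_k\notin F$.

If $F\ne\mathbb R^m$, the spanning condition says that $\varphi_k\notin F$ for an infinite total time. Thus $q_F$ falls below $W_\infty-\eta$, and it cannot rise above that level again. This holds for every proper flat, so eventually
\[
W_\infty\le W\le\max\{W_\infty-\eta,\ K^2\}.
\]
Therefore $\limsup_k\|x_k\|^2\le W_\infty\le K^2$.
\end{proof}

\section{Off-policy multi-step TD-learning based on the system operator}
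Algorithm~\ref{alg} is the $n$-step TD algorithm of~\cite{lee}, with the source of the samples left open.

\begin{algorithm}[h]
\caption{Off-policy $n$-step TD-learning}\label{alg}
\begin{algorithmic}[1]
\State Fix a deterministic $\theta_0\in\mathbb R^m$.
\For{$k=0,1,\ldots$}
\State Obtain a segment $\omega_k=(s_{k,0},a_{k,0},\ldots,s_{k,n})$ starting at $s_k=s_{k,0}$, and its importance ratio $\rho_k$.
\State With $\varphi_k=\varphi(s_k)$, set
\[
\theta_{k+1}=\theta_k+\alpha_k\rho_k\big(G_k(\theta_k)-\varphi_k^T\theta_k\big)\varphi_k ,
\]
where $G_k(\theta)=\sum_{j<n}\gamma^jr(s_{k,j},a_{k,j},s_{k,j+1})+\gamma^n\varphi(s_{k,n})^T\theta$.
\EndFor
\end{algorithmic}
\end{algorithm}

We write the update as $\theta_{k+1}=\theta_k+\alpha_k(b_k-A_k\theta_k)$, where $A_k$ and $b_k$ are bounded. This section treats a fixed behavior policy.

\begin{assumption}\label{as:fixed}
The behavior policy $\beta$ satisfies $\beta(a|s)>0$ whenever $\pi(a|s)>0$, and
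\[
\rho_k=\prod_{j<n}\frac{\pi(a_{k,j}|s_{k,j})}{\beta(a_{k,j}|s_{k,j})}.
\]
The step-sizes are deterministic and positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. One of the following holds:
\begin{enumerate}
\item the segments are i.i.d.\ runs of $\beta$ with $s_k\sim d$;
\item $\omega_k$ is the window starting at time $k$ of one trajectory of $\beta$, the state chain is irreducible with stationary distribution $d$, and $\alpha_k$ is nonincreasing.
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence]\label{thm:fixed}
Suppose that Assumption~\ref{as:fixed} holds.
\begin{enumerate}
\item If $\gamma^ng(d)<1$, then $\theta_k\to\theta_*^n$ almost surely. In particular, this holds for all MDPs, $\pi$, $\beta$ and $d$ if $\gamma^n\min\{2^{m/2}\kappa,\chi\}<1$, and hence under~\eqref{eq:main}.
\item Suppose that $-A$ has a positive eigenvalue, and that the step-sizes are small enough for $I-\alpha_kA_k$ to be always invertible. Then for Lebesgue-almost every $\theta_0$, the iterates are almost surely unbounded.
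\end{enumerate}
\end{theorem}
\begin{proof}
We use the standard perturbed-state method~\cite{ky}. First, the series $\sum\alpha_k(A_k-A)$ and $\sum\alpha_k(b_k-b)$ converge almost surely. In the i.i.d.\ case they are $L^2$-bounded martingales. In the other case the windows form a finite irreducible chain with some kernel $\mathcal K$, and the stationary means of $A_k$ and $b_k$ are $A$ and $b$. Each centered function of the window has the form $u-\mathcal Ku$. Its series splits into the $L^2$-bounded martingale $\sum\alpha_k(u(\omega_{k+1})-\mathcal Ku(\omega_k))$ and the series $\sum\alpha_k(u(\omega_k)-u(\omega_{k+1}))$, which converges by Dirichlet's test.

Fix such a sample path, and consider a recursion
\[
\tilde\theta_{k+1}=(I-\alpha_kA_k)\tilde\theta_k+\alpha_kc_k ,
\]
where $c_k$ is bounded and $\sum\alpha_kc_k$ converges. Put $S_k=\sum_{j\ge k}\alpha_j(A_j-A)$ and
\[
x_k=(I-S_k)\tilde\theta_k+\sum_{j\ge k}\alpha_jc_j .
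\]
Direct substitution gives
\[
x_{k+1}=x_k-\alpha_kA\tilde\theta_k-S_{k+1}(\tilde\theta_{k+1}-\tilde\theta_k).
\]
Since $S_k\to0$, for large $k$ this has the form
\begin{align}
x_{k+1}=x_k+\alpha_k(-A+E_k)x_k+\alpha_kf_k,\label{eq:pert}
\end{align}
with $E_k\to0$ and $f_k\to0$. If all $c_k$ vanish, then $f_k=0$.

1) Take $\tilde\theta_k=\theta_k-\theta_*^n$ and $c_k=b_k-A_k\theta_*^n$. By Theorem~\ref{thm:hurwitz}, $-A$ is Hurwitz. In a quadratic Lyapunov norm $\|\cdot\|_*$ for $-A$, equation~\eqref{eq:pert} gives
\[
\|x_{k+1}\|_*\le(1-c\alpha_k)\|x_k\|_*+o(\alpha_k)
\]
for some $c>0$. Hence $x_k\to0$ and $\tilde\theta_k\to0$.

2) Let $\tilde\theta_k$ be the difference of two runs with the same samples, so that $c_k=0$. Choose a small $c>0$ such that $N=-A-cI$ has a positive eigenvalue and no two eigenvalues of $N$, equal or not, sum to zero. Then $N^TQ+QN=I$ has a symmetric solution $Q$. Testing this equation on an eigenvector $v$ for the positive eigenvalue shows that $v^TQv>0$. By~\eqref{eq:pert}, there is $k_0$, independent of $\tilde\theta_0$, such that
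\[
x_{k+1}^TQx_{k+1}\ge(1+2c\alpha_k)\,x_k^TQx_k,\qquad k\ge k_0 .
\]
We may take $k_0$ so large that $I-S_{k_0}$ is invertible. Some $\tilde\theta_0$ then gives $x_{k_0}=v$, and this difference is unbounded. Thus the initial points with bounded iterates lie in a proper affine subspace, and Fubini's theorem finishes the proof.
\end{proof}

\section{Off-policy multi-step TD-learning based on the switched system operator}
We now drop the assumption that there is a sampling distribution.

\begin{assumption}\label{as:adaptive}
There are a filtration $(\mathcal F_k)$, an integer $\tau\ge1$ and a constant $\bar\rho$ with the following properties.
\begin{enumerate}
\item The state $s_k$ and the step-size $\alpha_k\in[0,1]$ are $\mathcal F_k$-measurable, and $\sum\alpha_k^2<\infty$ almost surely.
\item The segment $\omega_k$ and the ratio $\rho_k\in[0,\bar\rho]$ are $\mathcal F_{k+\tau}$-measurable.
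\item For every function $f$ of a segment,
\[
\mathbb E[\rho_kf(\omega_k)\mid\mathcal F_k]=\mathbb E_\pi[f(\omega)\mid s_0=s_k].
\]
\end{enumerate}
\end{assumption}

With $\tau=1$, this covers a sampling oracle whose start states are chosen by any rule based on the past, including an adversary who sees the iterates. With $\tau=n$, it covers one trajectory whose behavior policy changes at every step as a function of the history. In that case $\rho_k$ is formed from the action probabilities actually used, and these must dominate a fixed positive multiple of $\pi$. No ergodicity is assumed.

\begin{theorem}[Convergence under adaptive sampling]\label{thm:adaptive}
Suppose that Assumption~\ref{as:adaptive} holds and $\gamma^n\Gamma<1$. Then, almost surely:
\begin{enumerate}
\item $\sup_k\|\theta_k\|<\infty$;
\item if $(s_k,\alpha_k)$ is spanning, then
\[
\limsup_k\|\Phi\theta_k-V^\pi\|_\infty\le\frac{1+\Gamma}{1-\gamma^n\Gamma}\min_\theta\|\Phi\theta-V^\pi\|_\infty .
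\]
\end{enumerate}
In particular, if $V^\pi=\Phi\theta^*$, then $\theta_k\to\theta^*$ almost surely on the event that $(s_k,\alpha_k)$ is spanning.
\end{theorem}
\begin{proof}
Let $\bar\theta$ attain the minimum, and let $\epsilon$ be its value. Put $\tilde\theta_k=\theta_k-\bar\theta$ and $M_k=1+\max_{j\le k}\|\tilde\theta_j\|$. Define
\begin{align*}
y_k&=T^n(\Phi\theta_k)(s_k)-\varphi_k^T\bar\theta,\\
w_k(\theta)&=b_k-A_k\theta-\big(T^n(\Phi\theta)(s_k)-\varphi_k^T\theta\big)\varphi_k .
\end{align*}
Then
\begin{align}
\tilde\theta_{k+1}=\tilde\theta_k+\alpha_k(y_k-\varphi_k^T\tilde\theta_k)\varphi_k+\alpha_kw_k(\theta_k).\label{eq:err}
\end{align}
Since $T^n(x)=V^\pi+\gamma^nP^n(x-V^\pi)$,
\begin{align}
|y_k|\le(1+\gamma^n)\epsilon+\gamma^nL\|\tilde\theta_k\| .\label{eq:y}
\end{align}

\emph{Step 1: the noise.} We claim that almost surely there are numbers $\eta_k\to0$ with
\begin{align}
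\Big\|\sum_{j=k}^{l-1}\alpha_jw_j(\theta_j)\Big\|\le\eta_kM_l\quad\text{for all }l\ge k.\label{eq:noise}
\end{align}
The map $w_j$ is affine, and its coefficients are bounded and have zero mean given $\mathcal F_j$. Hence there is a constant $C$ such that $w_j$ is $C$-Lipschitz, $\|w_j(\theta_i)\|\le CM_i$, and $\|\theta_{i+1}-\theta_i\|\le C\alpha_iM_i$.

Let $j'=\max\{j-\tau+1,0\}$. Both $\theta_{j'}$ and $M_{j'}$ are $\mathcal F_j$-measurable. Therefore
\[
\xi_j=\alpha_jw_j(\theta_{j'})/M_{j'}
\]
is $\mathcal F_{j+\tau}$-measurable, has zero mean given $\mathcal F_j$, and satisfies $\|\xi_j\|\le C\alpha_j$. Along each residue class modulo $\tau$, the $\xi_j$ are bounded martingale differences with almost surely summable conditional variances. Thus $\sum\xi_j$ converges almost surely. Since $M_{j'}$ is nondecreasing, summation by parts gives
\[
\Big\|\sum_{j=k}^{l-1}M_{j'}\xi_j\Big\|\le2M_l\sup_{i_2\ge i_1\ge k}\Big\|\sum_{j=i_1}^{i_2}\xi_j\Big\| .
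\]
Replacing $\theta_{j'}$ by $\theta_j$ changes the sum by at most
\[
C^2M_l\sum_{j\ge k}\alpha_j\sum_{i=j'}^{j-1}\alpha_i .
\]
The double sum is the tail of a series bounded by $\tau\sum\alpha_j^2$. This proves~\eqref{eq:noise}.

\emph{Step 2: boundedness.} Fix a sample path satisfying~\eqref{eq:noise}. Choose $k_0$ such that $\alpha_kL^2<1$ for $k\ge k_0$ and
\[
c:=\gamma^n\Gamma+(\Gamma+1)\eta_{k_0}<1 .
\]
As in the analysis of tabular Q-learning in~\cite{tsi94}, we subtract the accumulated noise. Let $\zeta_k=\sum_{j=k_0}^{k-1}\alpha_jw_j(\theta_j)$ and $x_k=\tilde\theta_k-\zeta_k$. By~\eqref{eq:err},
\begin{align}
x_{k+1}=x_k+\alpha_k\big(y_k-\varphi_k^T\zeta_k-\varphi_k^Tx_k\big)\varphi_k .\label{eq:x}
\end{align}
This is~\eqref{eq:switch} with targets $y_k-\varphi_k^T\zeta_k$. Part~1 of Theorem~\ref{thm:iss}, together with~\eqref{eq:y}, \eqref{eq:noise} and $KL=\Gamma$, gives
\[
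\|\tilde\theta_l\|\le\|\tilde\theta_{k_0}\|+K(1+\gamma^n)\epsilon+cM_l,\qquad l\ge k_0 .
\]
Taking the running maximum yields $M_l\le M_{k_0}+K(1+\gamma^n)\epsilon+cM_l$. Since $c<1$, the sequence $M_l$ is bounded.

\emph{Step 3: the limit.} By Step~2 and~\eqref{eq:noise}, the series $\sum\alpha_jw_j(\theta_j)$ converges. Redefine $\zeta_k=-\sum_{j\ge k}\alpha_jw_j(\theta_j)$, which tends to zero. Equation~\eqref{eq:x} still holds for $x_k=\tilde\theta_k-\zeta_k$. Let $E=\limsup_k\|\tilde\theta_k\|<\infty$. Part~2 of Theorem~\ref{thm:iss} and~\eqref{eq:y} give
\[
E\le K(1+\gamma^n)\epsilon+\gamma^n\Gamma E .
\]
Consequently,
\[
\limsup_k\|\Phi\theta_k-V^\pi\|_\infty\le\epsilon+LE\le\frac{(1+\Gamma)\epsilon}{1-\gamma^n\Gamma}.
\]
If $\epsilon=0$, then $E=0$, which is the last statement.
\end{proof}

When $V^\pi$ is not representable, $\theta_*^n$ generally depends on $d$. A sampling rule that alternates ever more slowly between two distributions can then prevent convergence, so an error bound is the appropriate conclusion.

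The full rank assumption is only a convenience. The iterates move within the span of the feature vectors, and the component of $\theta_0$ orthogonal to that span has no effect. One may therefore replace $m$ by the rank and $|\det\Phi_B|$ by $\det(\Phi_B\Phi_B^T)^{1/2}$, which is still at least $1$ for integer features. For example, for tile coding with $p$ tilings and $m$ tiles in total, the condition $\gamma^nmp^{m/2}<1$ suffices.

\section{Optimality of the horizon}
We say that Algorithm~\ref{alg} \emph{can diverge} for $\Phi$ if there are an MDP and policies satisfying Assumption~\ref{as:fixed} for which $-A$ has a positive eigenvalue. Part~2 of Theorem~\ref{thm:fixed} then gives almost sure divergence.

We use the following result of Alon and Vu~\cite{av}: the largest possible absolute value of an entry of the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$.

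\begin{theorem}[Lower bounds]\label{thm:lower}
The following statements hold.
\begin{enumerate}
\item For every $m\ge1$ and every integer $\nu\ge\max\{2,\sqrt m\}$, there is an integer matrix $\Phi$ with $m$ columns and $\Gamma\le mL^m\le2m\nu^m$ for which Algorithm~\ref{alg} can diverge whenever $\gamma^n\nu^m>1$.
\item Every binary $\Phi$ satisfies $\Gamma\le m^{1+m/2}$. Conversely, there are binary matrices $\Phi$ with $m$ columns, and numbers $Y_m=m^{(1/2-o(1))m}$, for which Algorithm~\ref{alg} can diverge whenever $\gamma^nY_m>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take states $1,\ldots,m,z$ with features
\[
\varphi(1)=e_1,\quad\varphi(j)=e_j-\nu e_{j-1}\ \ (j\ge2),\quad\varphi(z)=\nu e_m .
\]
Then $L^m\le(\nu^2+1)^{m/2}\le\nu^me^{m/(2\nu^2)}\le2\nu^m$. For $B=\{1,\ldots,m\}$, the vector $x=\Phi_B^{-1}\mathbf 1$ satisfies $x_1=1$ and $x_j=1+\nu x_{j-1}$. Hence $\varphi(z)^Tx\ge\nu^m$, and Lemma~\ref{lem:bad} applies with $P=\mathbf 1e_z^T$.

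2) The upper bound follows from $L\le\sqrt m$ and $\Delta\ge1$. For the converse, let $X$ be a matrix attaining the bound of~\cite{av}. Suppose that a column $x$ of $X^{-1}$ has a negative entry $x_i$. Choose a row of $X$ with a $1$ in position $i$. Its inner product with $x$ is $0$ or $1$, so some entry of $x$ is at least $|x_i|/m$. Thus $X^{-1}$ has a positive entry $Y_m=(X^{-1})_{ij}\ge m^{(1/2-o(1))m}$.

Give the states in $B=\{1,\ldots,m\}$ the rows of $X$ as features. Add an absorbing state $z$ with feature $e_i$ and an absorbing state with feature $0$. State $j$ moves to $z$, and the other states in $B$ move to the state with feature $0$. Then $P^n\Phi=y\varphi(z)^T$, where $y$ is the indicator of $\{j,z\}$, and $\varphi(z)^T\Phi_B^{-1}y_B=Y_m$. Lemma~\ref{lem:bad} applies.
\end{proof}

Hence the constant $\Gamma$ in~\eqref{eq:main} cannot be replaced by $\Gamma/(2m)$, apart from the case of equality. For binary features the optimal horizon is, up to rounding,
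\[
\Big(\frac12+o(1)\Big)\frac{m\ln m}{\ln(1/\gamma)},
\]
for both fixed and adaptive sampling.

For an individual feature matrix, however, the two settings can differ greatly. The last result shows that Theorem~\ref{thm:adaptive} does not follow from stability under every fixed distribution.

\begin{theorem}[Cost of changing the distribution]\label{thm:sep}
Let $m=2p+1$ with $p\ge1$, and let $\nu\ge2$ be an integer. There is a deterministic MDP with one action, zero rewards and integer features such that:
\begin{enumerate}
\item if $3m\nu\gamma^n<1$, then $-A$ is Hurwitz for every positive $d$;
\item if $\nu^p\gamma^n>1$, then there is a deterministic spanning sequence $(s_k,\alpha_k)$ satisfying Assumption~\ref{as:adaptive} for which the iterates are unbounded for almost every $\theta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Name the standard unit vectors $u_1,v_1,\ldots,u_p,v_p,u_{p+1}$. For $j\le p$, let
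\[
f_j=\nu(u_j+v_j),\qquad f_j'=f_j-u_{j+1}.
\]
Each of the vectors $u_j$, $f_j$ and $f_j'$ is the feature of an \emph{ordinary} state, which moves to an absorbing state with feature $0$. One further state $o$ has feature $u_1$ and moves to an absorbing state with feature $u_{p+1}$.

1) The line through $u_1$ and the $p$ planes spanned by the triples $\{f_j,f_j',u_{j+1}\}$ form a direct sum. A basis thus consists of $u_1$ and two vectors from each triple. If $x$ is a column of $\Phi_B^{-1}$, its inner products with the feature vectors lie in $\{0,\pm1\}$, and they vanish outside one of these $p+1$ groups. Since $v_j^Tx=f_j^Tx/\nu-u_j^Tx$, the vector $x$ has at most three nonzero coordinates, each at most $1$ in absolute value. As $L\le\sqrt3\,\nu$, we get $\chi\le3m\nu$, and Theorem~\ref{thm:hurwitz} applies.

2) An update at state $s$ multiplies $\theta$ by $I-\alpha A_s$. Here $A_s=\varphi(s)\varphi(s)^T$ for an ordinary state, and $A_o=u_1(u_1-\gamma^nu_{p+1})^T$. In both cases $A_s^2=\|\varphi(s)\|^2A_s$, so
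\begin{align}
e^{-tA_s}=I-\alpha A_s,\qquad\alpha=\frac{1-e^{-t\|\varphi(s)\|^2}}{\|\varphi(s)\|^2}\le\min\{t,1\}.\label{eq:flow}
\end{align}
Let $\mathcal G$ be the closure of the set of finite products of these exponentials with $t>0$. It is closed under multiplication.

Letting $t\to\infty$ shows that $\mathcal G$ contains $I-A_o$, as well as the orthogonal projections onto $u_i^\perp$ and $f_i^\perp$. Alternating the last two projections sets the coordinates $u_i,v_i$ to zero in the limit. Thus $\mathcal G$ contains the projection $Z_j$ that sets the first $2j$ coordinates to zero, for each $j\le p$.

We claim that $\mathcal G$ contains
\[
N_j=Z_j+\gamma^n\nu^{j-1}u_ju_{p+1}^T,\qquad j\le p .
\]
First, $N_1=(I-A_o)Z_1$. Next, suppose that $N_j\in\mathcal G$, and fix $0<\alpha<1/\|f_j'\|^2$. Then $\mathcal G$ contains
\begin{align*}
X_j&=Z_j(I-\alpha f_j'f_j'^T)N_j\\
&=Z_j+\alpha u_{j+1}(\gamma^n\nu^ju_{p+1}-u_{j+1})^T .
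\end{align*}
If $j<p$, then $X_j^kZ_{j+1}\to N_{j+1}$ as $k\to\infty$. This proves the claim.

The matrix $X_p\in\mathcal G$ has the eigenvalue $1+\alpha(\gamma^n\nu^p-1)>1$. By continuity, some finite product of exponentials has spectral radius greater than $1$. Appending factors with very small $t$, we may assume that it involves every ordinary state.

Repeat this product forever. In the $i$-th repetition, split every factor $e^{-tA_s}$ into $i^2$ equal factors, and implement each by one update using~\eqref{eq:flow}. The squared step-sizes in this repetition sum to $O(i^{-2})$. The step-sizes at each ordinary state sum to at least a positive constant. The schedule is therefore admissible and spanning, and the iterates are unbounded for $\theta_0$ outside a proper subspace.
\end{proof}

For large $\nu$, the horizon needed under adaptive sampling in this example is at least $(m-1)/2-o(1)$ times the horizon that suffices for every fixed distribution.

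\section{Conclusion}
We have shown that off-policy $n$-step TD-learning converges at a horizon that depends only on the features and the discount factor. The same horizon gives boundedness and an error bound under arbitrary adaptive sampling. It is optimal to leading order for binary features, and within $\ln(2m)/\ln(1/\gamma)$ of optimal for the integer features of Theorem~\ref{thm:lower}.

The guarantees are asymptotic. The speed of convergence still depends on coverage and on the variance of the importance ratios. For a given feature matrix, we have located the optimal horizon for fixed distributions only up to the additive term $(m/2)\ln2/\ln(1/\gamma)$. The corresponding question for adaptive sampling remains open.

\end{document}
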